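# LOSS EFFICIENCY OF BAYES FACTORS WITH FIXED PRIORS IN $\mathcal M$-OPEN SETTINGS

Claude

*Autonomous unpublished manuscript*

We study Bayesian selection among Gaussian linear models when none of them is true. We ask how close the risk of the selected model can come to that of the best candidate when the prior does not change with the sample size. Mallows' $C_p$ attains an asymptotic risk ratio of 1, while the usual mixtures of $g$-priors can lose a factor of $\log n$. For nested models, and for lattices of models with orthogonal structure, we construct a fixed prior that attains the ratio 1 and is also consistent when a true model exists. It is a generalized $g$-prior with ordered variances, and it gives a model of size $p$ a probability proportional to $(2/e)^{p/2}$. For mutually orthogonal models we prove that no fixed prior is efficient: the best attainable ratio is exactly $\sqrt{e/(e-1)}$. For any model space of sub-exponential growth and any design, we construct a fixed prior with ratio at most $e/(e-1)$. The positive results allow an unknown variance and require no smoothness or decay pattern of the mean.

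*MSC2020 subject classifications:* Primary 62F15, 62C10; secondary 62J05.

*Keywords and phrases:* Bayes factor, $g$-prior, $\mathcal M$-open model comparison, asymptotic loss efficiency, model superinduction.

## 1. Introduction.

Consider the linear models $M_\gamma: Y=X\alpha+K_\gamma\beta_\gamma+\epsilon$, where $\gamma$ ranges over a model space $\mathcal M$. In the $\mathcal M$-closed setting one of them generated the data, and a selection procedure should find it. In the $\mathcal M$-open setting none did, and the natural target is the candidate that predicts best at the sample size at hand. A procedure is *loss efficient* if the ratio of its loss to the loss of that candidate tends to one. $C_p$ and AIC are loss efficient under general conditions (Shibata, 1981; Li, 1987; Shao, 1997).

Fontana and Sansó (2023) examine mixtures of $g$-priors (Zellner, 1986; Liang et al., 2008) in the $\mathcal M$-open setting and describe two phenomena. The posterior shrinkage vanishes quickly, which they call *shrinkage deficient estimation*, and the selected model keeps growing with $n$, which they call *model superinduction*. They ask whether selection by Bayes factors is justified when every model is wrong, and they show that it agrees with an oracle in the limit for a fixed pair of models. Under superinduction, however, the relevant models change with $n$. What remains to be settled is whether Bayes factors can keep pace with the oracle.

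The existing answers are partial. Bayes factors reproduce AIC when the prior variance of the coefficients is of order $1/n$ (Smith and Spiegelhalter, 1980; George and Foster, 2000), but such a prior changes with every observation and is not consistent. Fixed priors are usually identified with BIC (Kass and Raftery, 1995). Mukhopadhyay, Samanta and Chakrabarti (2015) and Mukhopadhyay and Samanta (2017) prove loss efficiency of $g$-priors in regimes where the approximation error dominates the penalty. Suitable priors remove logarithmic factors from posterior contraction rates (Ghosal, Lember and van der Vaart, 2008; Gao and Zhou, 2016), but these results give rates for the posterior and no sharp constant for the selected model. Ing (2007), Liu and Yang (2011) and Ding, Tarokh and Yang (2018) combine consistency and efficiency using non-Bayesian criteria. Van Erven, Grünwald and de Rooij (2012) attribute the weakness of Bayes factors to a *catch-up phenomenon*, and replace the Bayesian marginal by a switch distribution.

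In this paper we obtain three results on the risk ratio of the model selected under a fixed prior.

1. For nested models with any design, and more generally for lattices of models with orthogonal structure, one fixed prior is both loss efficient and consistent (Theorems 1–3).
2. For mutually orthogonal models, no fixed prior is loss efficient. The best possible ratio is $\sqrt{e/(e-1)}\approx1.258$ (Theorem 4).
3. For every model space of sub-exponential growth and every design, a fixed prior achieves a ratio of at most $e/(e-1)\approx1.582$ (Theorem 5).

Several ingredients have precedents. Coordinate-specific values of $g$ appear in Maruyama and George (2011) and Som, Hans and MacEachern (2014). Ma, Foster and Stine (2015) estimate ordered prior variances by isotonic regression, and our level-set argument is of the kind used for isotonic regression. Placing heavy mass on small scales to obtain iterated logarithms goes back to Robbins (1970). Our use of random sequences of models is inspired by the switch distribution, although here they only serve to define an ordinary prior on $\beta_\gamma$.

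Section 2 gives the set-up, and Section 3 shows why a single $g$ is not enough. Section 4 introduces the efficient prior. Section 5 proves the lower bounds, and Section 6 treats general model spaces. Two technical lemmas are in the appendix.

## 2. Model selection and set-up.

We give $\alpha$ a flat prior and project out the $q$ columns of $X$, where $q$ is fixed. The data and covariates are then vectors in $\mathbb R^N$, with $N=n-q$, and
$$y=\mu+\sigma_0z,\qquad z\sim\mathcal N(0,I_N).$$
A model is a finite set $\gamma\subset\mathbb N$ of covariates, and $\mathcal M$ is a fixed family of models containing $\emptyset$. At sample size $n$, fewer than $N$ linearly independent covariates are available. Their matrix is $K$, and $\mathcal M_n$ consists of the models that use only these covariates.

Let $P_\gamma$ be the projection onto the span $\mathcal S_\gamma$ of $K_\gamma$. The loss of a model is $L(\gamma)=\|\mu-P_\gamma y\|^2/\sigma_0^2$, and its risk is
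$$R(\gamma)=b(\gamma)+|\gamma|,\qquad b(\gamma)=\|\mu-P_\gamma\mu\|^2/\sigma_0^2.$$
The oracle risk is $r_n=\min_{\mathcal M_n}R$.

**ASSUMPTIONS.**

A1. The number $m_k$ of models of size $k$ is finite, and $\log(1+m_k)=o(k)$.

A2. $\|\mu\|^2=O(n)$ and $r_n=o(n)$.

A3. $r_n/\log\log n\to\infty$.

We assume A1 throughout, while A3 describes the $\mathcal M$-open case. The mean and the design may otherwise vary freely with $n$.

A prior is *fixed* if it has two properties. First, $p(M_\gamma)$ is proportional to positive summable weights that do not depend on $n$. Second, under $M_\gamma$ the vector $\beta_\gamma/\sigma$ has a density that depends on the design only through $K^TK/n$, and is the same density for all designs with $K^TK=nI$. The Zellner–Siow and hyper-$g/n$ priors have the second property. Either $\sigma=\sigma_0$ is known, or $\pi(\sigma)\propto1/\sigma$. All our positive results hold in both cases.

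A prior has *ratio at most* $\kappa$ on a class of designs if, for every sequence of such designs and means satisfying A2 and A3, and every $\delta>0$, there is a $c>0$ such that with probability tending to one
$$\mathbb P\big(R(\gamma)>(\kappa+\delta)r_n\mid y\big)\le e^{-cr_n}.\tag{1}$$
Only $e^{o(r_n)}$ models have risk $O(r_n)$. Hence (1) implies that the posterior mode has risk at most $(\kappa+o_P(1))r_n$. By Lemma 1, $L/R\to1$ uniformly in probability, so the same ratio holds for the loss. Thus $\kappa=1$ gives loss efficiency.

**2.1. Two auxiliary distributions.** Let $\nu$ be the probability on $\mathcal M$ with $\nu(\gamma)\propto1/\{(1+|\gamma|)^2m_{|\gamma|}\}$. By A1, $\log(1/\nu(\gamma))=o(|\gamma|)$, and $\sum_\gamma e^{-c|\gamma|}<\infty$ for every $c>0$.

Let $F$ be the law of $\xi$ when $\log\xi$ is standard Cauchy. For fixed $a>1$, and all $d\ge0$ and $n\ge2$,
$$F\Big\{a\le1+n\xi\le a+\frac1{1+d}\Big\}\ge\frac{c_a}{(1+d)(\log n)^2}.\tag{2}$$
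We use (2) together with the following fact. If $x_j\ge0$, and each of $d$ numbers $v_j\ge1$ is raised by at most $1/(1+d)$, then $\sum_j\{x_j(1-1/v_j)-\log v_j\}$ falls by at most 1.

**2.2. Conventions for the proofs.** By scale equivariance we take $\sigma_0=1$. We fix a small $\varepsilon>0$ and put $\mathcal I=[1-\varepsilon,1+\varepsilon]$. Given a nonrandom reference model $\gamma^*$, let
$$W=(\mathcal S_\gamma+\mathcal S_{\gamma^*})\ominus\mathcal S_\gamma,\qquad V=(\mathcal S_\gamma+\mathcal S_{\gamma^*})\ominus\mathcal S_{\gamma^*}.$$

A term is *negligible* if, with probability tending to one, it is at most $C\varepsilon R(\gamma)$ in absolute value for all $\gamma\in\mathcal M_n$ and $\sigma\in\mathcal I$, where $C$ does not depend on $\varepsilon$. Suppose A3 holds and $R(\gamma^*)=O(r_n)$. Then the errors in Lemma 1 are negligible, and so are $\log\log n$, $\log(1+r_n)$, $\log\nu(\gamma)$ and $\log\nu(\gamma^*)$.

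To prove (1) for our priors, it is enough to show for some $\varepsilon,c>0$ that, with probability tending to one, every model in the exceptional set satisfies
$$\mathbb P(M_\gamma,\ \sigma\in\mathcal I\mid y)\le e^{-cR(\gamma)}.\tag{3}$$
Indeed, $R(\gamma)\ge(r_n+|\gamma|)/2$, so these bounds sum to $O(e^{-cr_n/2})$. Lemma 2 handles $\sigma\notin\mathcal I$.

We also use the form of Markov's inequality known as the no-hypercompression inequality (Grünwald, 2007). If $Z$ has density $f$, and $f'\ge0$ has integral at most $M$, then
$$\mathbb P\{f'(Z)>tMf(Z)\}\le1/t.\tag{4}$$

## 3. $g$-priors.

Given $\sigma$, write $T_\gamma=\|P_\gamma y\|^2/\sigma^2$ and $v=1+g$. The $g$-prior gives
$$2\log BF_{\gamma:\emptyset}=T_\gamma(1-1/v)-|\gamma|\log v.\tag{5}$$
The best value of $v$ is $T_\gamma/|\gamma|$. One strong covariate therefore removes the shrinkage from all the others, and each of them is charged $\log(n/|\gamma|)$. In this way shrinkage deficiency causes inefficient selection.

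**PROPOSITION 1.** *Let $\sigma$ be known, let $K^TK=nI$, and let $M_k=\{1,\dots,k\}$ for $0\le k<N$. Give each model a mixture of $g$-priors. The hyper-priors and model probabilities may depend on $k$ and $n$, provided that $p(M_1)\,\mathbb P(n\le g\le2n\mid M_1)\ge\exp(-n^t)$ for some $t\in(0,1)$ and all large $n$. Then there are means satisfying A2 and A3 for which*
$$\mathbb P\big(R(\gamma)\le\tfrac{1-t}3\,r_n\log n\mid y\big)\xrightarrow{p}0.$$

PROOF. Let $d=\lceil n^t\rceil$. Take $\mu=K\beta$ with $\beta_1=1$, $n\beta_d^2=\frac{1-t}2d\log n$, and all other coefficients zero. Then $r_n=d$, and the models in the display have $d\le k\le d\log n$.

Uniformly over these $k$, with probability tending to one, $T_k\ge n/2$ and $T_k-T_1\le(1+o(1))n\beta_d^2+2k$. Maximizing (5) over $v$ gives $2\log BF_{k:\emptyset}\le T_k-k\log(T_k/k)$, and $\log(T_k/k)\ge(1-t-o(1))\log n$. The hypothesis gives $2\log\{p(M_1)BF_{1:\emptyset}\}\ge T_1-2d-O_P(\log n)$. The posterior odds of $M_k$ to $M_1$ are therefore at most $e^{-ck\log n}$. Now sum over $k$. □

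The hypothesis is mild. With the usual model probabilities it covers the hyper-$g$, hyper-$g/n$, Zellner–Siow and Maruyama–George priors. It also covers the pair of priors proposed by Fontana and Sansó (2023).

## 4. A new hyper-prior.

Let $u_j$ be the orthonormal vectors obtained from the available covariates by the Gram–Schmidt process. In this section we assume the *lattice condition*:

> $\mathcal M$ is closed under unions and intersections, and $\mathcal S_\gamma=\mathrm{span}\{u_j:j\in\gamma\}$ for all $\gamma\in\mathcal M_n$.

Nested models satisfy this condition for every design. So do additive models with a fixed number of mutually orthogonal groups, each with its own order. Another example is the family of staircase-shaped frequency sets in a two-dimensional orthogonal basis, which has $e^{\Theta(\sqrt k)}$ models of size $k$.

We give covariate $j$ its own value $g_j=n\tau_j$. Draw, independently, an integer $J\ge1$ with $\mathbb P(J=i)=2^{-i}$, models $G_1,G_2,\dots$ from $\nu$, and scales $\xi_1,\xi_2,\dots$ from $F$. Starting from $\tau^{(0)}=0$, set
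$$\tau_j^{(i)}=\max\big\{\tau_j^{(i-1)}1_{\{j\in G_i\}},\ \xi_i\big\},\qquad\tau=\tau^{(J)}.$$
Fix $\lambda>1$. With independent standard normal $\zeta_j$, the prior is
$$K_\gamma\beta_\gamma=\sigma\sum_{j\in\gamma}\sqrt{n\tau_j}\,\zeta_ju_j,\qquad p(M_\gamma)\propto\big(\lambda e^{1-\lambda}\big)^{|\gamma|/2}.\tag{6}$$
This is a fixed prior. For nested models, $\tau$ is a random nonincreasing step function.

Two properties follow from the construction.

- (P1) For $t\ge0$, the level set $\{j:\tau_j>t\}$ is either $\mathbb N$ or a member of $\mathcal M$.
- (P2) For each $\gamma\in\mathcal M$, the law of $\tau$ is at least $\nu(\gamma)/2$ times the law of $\max\{\tau1_\gamma,\xi\}$, where $\xi\sim F$ is independent of $\tau$.

The first holds by induction. For the second, restrict to $J\ge2$ and $G_J=\gamma$, and note that $J-1$ then has the original law of $J$.

**4.1. A bound for the posterior odds.** For a given $\sigma$, define
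$$IC(\gamma)=RSS_\gamma/\sigma^2+\lambda|\gamma|.$$
This is Mallows' criterion when $\lambda=2$. Let $\hat\gamma$ minimize it over $\mathcal M_n$, and put $\Delta(\gamma)=IC(\gamma)-IC(\hat\gamma)$. The next result assumes nothing about how the data were generated.

**THEOREM 1.** *Under the lattice condition and the prior (6), there are constants $C,\eta>0$, depending only on $\lambda$, such that for all $n\ge2$, $y$, $\sigma$ and $\gamma\in\mathcal M_n$,*
$$\frac{\mathbb P(M_\gamma\mid y,\sigma)}{\mathbb P(M_{\hat\gamma}\mid y,\sigma)}\le\frac{C(1+|\hat\gamma|)(\log n)^2}{\nu(\gamma)}\,e^{-\eta\Delta(\gamma)}.$$

PROOF. Put $x_j=(u_j^Ty)^2/\sigma^2$ and $v_j=1+n\tau_j$. The posterior probability of $M_\gamma$ is proportional to $B_\gamma=\mathbb E_\tau\exp\{\frac12\sum_{j\in\gamma}\psi(x_j,v_j)\}$, where
$$\psi(x,v)=x(1-1/v)-\log v+\log\lambda+1-\lambda=(x-\lambda)(1-1/v)-D(v).$$
Here $D(v)=\lambda/v-1-\log(\lambda/v)$. This function is nonnegative, decreases on $(0,\lambda]$, and vanishes at $\lambda$.

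Let $A(S)=\sum_{j\in S}(x_j-\lambda)$, so that $IC=\text{constant}-A$ on $\mathcal M_n$. Fix $\tau$, and for $0\le t<1$ let $S_t=\{j\in\gamma:1-1/v_j>t\}$. By (P1), $S_t\in\mathcal M_n$. Moreover,
$$\sum_{j\in\gamma}\psi(x_j,v_j)=\int_0^1A(S_t)\,dt-\sum_{j\in\gamma}D(v_j).\tag{7}$$

Define $v_j'=\max(v_j,\lambda)$ for $j\in\gamma$, and $v_j'=\lambda$ otherwise. Let $t_0=1-1/\lambda$. Within $\hat\gamma$, the level sets of $1-1/v'$ are $\hat\gamma$ for $t<t_0$, and $S_t\cap\hat\gamma$ for $t\ge t_0$. Since $S_t\cup\hat\gamma$ is a model,
$$A(S_t\cap\hat\gamma)-A(S_t)=A(\hat\gamma)-A(S_t\cup\hat\gamma)\ge0.$$
Applying (7) to both $(\gamma,v)$ and $(\hat\gamma,v')$, we obtain
$$\sum_{j\in\hat\gamma}\psi(x_j,v_j')-\sum_{j\in\gamma}\psi(x_j,v_j)\ge\int_0^{t_0}\Delta(S_t)\,dt+\sum_{j\in\gamma:\,v_j<\lambda}D(v_j).\tag{8}$$

Let $\bar v=1/(1-t_0/2)<\lambda$, and let $k$ be the number of $j\in\gamma$ with $v_j\le\bar v$. For $t\le t_0/2$ we have $|\gamma\setminus S_t|\le k$. Since $x_j\ge0$, it follows that $\Delta(S_t)\ge(\Delta(\gamma)-\lambda k)_+$. The right side of (8) is therefore at least
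$$\tfrac{t_0}2(\Delta(\gamma)-\lambda k)_++kD(\bar v)\ge2\eta\Delta(\gamma),\qquad\text{where }2\eta=\min\{t_0/2,\ D(\bar v)/\lambda\}.$$

Now apply (P2) to the expectation defining $B_{\hat\gamma}$, and keep only those $\xi$ with $\lambda\le1+n\xi\le\lambda+1/(1+|\hat\gamma|)$. The resulting values of $v_j$ exceed $v_j'$ by at most $1/(1+|\hat\gamma|)$. By (2) and the fact that follows it,
$$B_{\hat\gamma}\ge\frac{\nu(\gamma)}2\,\frac{c_\lambda e^{-1/2}}{(1+|\hat\gamma|)(\log n)^2}\,e^{\eta\Delta(\gamma)}B_\gamma.\qquad\square$$

The individual Bayes factors are not close to $e^{-IC/2}$. They contain large Occam terms, but these cancel or have a favorable sign in (8).

**4.2. $\mathcal M$-open case.** Let $R_\lambda(\gamma)=b(\gamma)+(\lambda-1)|\gamma|$, so that $R_2=R$.

**THEOREM 2 (Loss efficiency).** *Assume A2, A3 and the lattice condition, and use the prior (6). For every $\delta>0$ there is a $c>0$ such that, with probability tending to one,*
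$$\mathbb P\big(R_\lambda(\gamma)>(1+\delta)\min_{\mathcal M_n}R_\lambda\ \big|\ y\big)\le e^{-cr_n}.$$
*In particular, the choice $\lambda=2$, for which $p(M_\gamma)\propto(2/e)^{|\gamma|/2}$, has ratio 1.*

PROOF. For any reference model $\gamma^*$ we have
$$RSS_\gamma-RSS_{\gamma^*}=\|P_Wy\|^2-\|P_Vy\|^2.$$
Also $\|P_W\mu\|^2-\|P_V\mu\|^2=b(\gamma)-b(\gamma^*)$ and $\dim W-\dim V=|\gamma^*|-|\gamma|$. Lemma 1 then gives, uniformly in $\gamma$ and $\sigma\in\mathcal I$,
$$\big|IC(\gamma)-IC(\gamma^*)-R_\lambda(\gamma)+R_\lambda(\gamma^*)\big|\le C\varepsilon\{R(\gamma)+R(\gamma^*)\}+O_P(1).\tag{9}$$

Let $\gamma^*$ minimize $R_\lambda$. Since $R$ and $R_\lambda$ agree up to constant factors, the right side of (9) is negligible. Taking $\gamma=\hat\gamma$ shows, for small $\varepsilon$, that $|\hat\gamma|=O(r_n)$ with probability tending to one. The logarithm of the prefactor in Theorem 1 is thus negligible.

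For a model in the exceptional set, (9) gives $\Delta(\gamma)\ge\frac\delta{1+\delta}R_\lambda(\gamma)$ up to a negligible term. Theorem 1 now yields (3) when $\varepsilon$ is small enough. □

The parameter $\lambda$ controls superinduction explicitly. A choice $\lambda>2$ charges $\lambda-2$ extra units of risk for each covariate, and the posterior solves that trade-off with leading constant 1. For example, take the nested models of Proposition 1 with $\mu=K\beta$ and $\beta_j=\sigma_0j^{-s}$, where $s>1/2$. The posterior model size is then $(1+o_P(1))\{n/(\lambda-1)\}^{1/(2s)}$, and only $\lambda=2$ is efficient.

**4.3. $\mathcal M$-closed case.** Unlike $C_p$, the same prior identifies a true model.

**THEOREM 3 (Consistency).** *Assume the lattice condition, and use the prior (6). Let $\mu\in\mathcal S_{\gamma_0}$ for a fixed $\gamma_0\in\mathcal M_n$, with $\|\mu\|^2=O(n)$. Suppose that $\liminf b(\gamma)/n>0$ for every model $\gamma\subsetneq\gamma_0$. Then $\mathbb P(M_{\gamma_0}\mid y)\xrightarrow{p}1$.*

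PROOF. By Lemma 2 it is enough to argue uniformly over $\sigma\in\mathcal I$. For small $\varepsilon$, (9) with $\gamma^*=\gamma_0$ gives
$$A(\gamma)-A(\gamma_0)\le Y_n-cR(\gamma)\quad\text{for all }\gamma\in\mathcal M_n,\qquad Y_n=O_P(1).\tag{10}$$
In particular, $|\hat\gamma|=O_P(1)$. If $\gamma\not\supset\gamma_0$, then $b(\gamma)=b(\gamma\cap\gamma_0)$ is at least a constant times $n$. By Theorem 1, the total posterior probability of these models tends to zero.

Now let $\gamma\supsetneq\gamma_0$. Apply (7) to $\gamma\setminus\gamma_0$, and (10) to the models $S_t\cup\gamma_0$. This gives
$$\sum_{j\in\gamma\setminus\gamma_0}\psi(x_j,v_j)\le Y_n-\sum_{j\in\gamma\setminus\gamma_0}h(v_j),\qquad h(v)=c(1-1/v)+D(v).$$
The function $h$ is bounded away from zero on $[1,\infty)$ and tends to infinity with $v$. Every $v_j$ is at least $1+n\xi_J$. Summing over $\gamma$ with A1,
$$\sum_{\gamma\supsetneq\gamma_0}\frac{B_\gamma}{B_{\gamma_0}}\le O_P(1)\ \mathbb E\Big(\sup_{v\ge1+n\xi_J}e^{-h(v)/2}\ \Big|\ y,\sigma,M_{\gamma_0}\Big).$$
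It remains to show that, for each fixed $a$, the event $\{n\xi_J\le a\}$ has vanishing posterior probability under $M_{\gamma_0}$.

Under that model, the likelihood of $\tau$ is proportional to
$$\exp\Big\{-\tfrac12\sum_{j\in\gamma_0}(x_j/v_j+\log v_j)\Big\}.$$
With probability tending to one, its prior mean is at least $n^{-C}$, as we see by taking $J=1$ and $1\le\xi_1\le2$.

Put $s_n=(\log n)^{-2}$. Suppose that $\tau_j\le s_n$ for some $j\in\gamma_0$. By (P1), $S=\{j\in\gamma_0:\tau_j>s_n\}$ is a proper submodel of $\gamma_0$, so $\sum_{j\in\gamma_0\setminus S}x_j\ge c'n$ with probability tending to one. The likelihood is then at most $\exp\{-c''(\log n)^2\}$. Such $\tau$ therefore have vanishing posterior probability.

Finally, consider the event that $\xi_J\le s_n$ and $\tau_j>s_n$ for all $j\in\gamma_0$. Given $\xi_J\le s_n$, neither the second condition nor the likelihood on this event depends on $\xi_J$. The conditional posterior probability of $\{n\xi_J\le a\}$ is thus
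$$\frac{F(0,a/n]}{F(0,s_n]}=O\Big(\frac{\log\log n}{\log n}\Big).\qquad\square$$

## 5. Two limits on fixed priors.

We now show that neither the lattice condition nor A3 can be removed from Theorem 2, whatever fixed prior is used.

Suppose that $\sigma=1$ is known and $K^TK=nI$. Normalize the model weights to sum to one, and let $\Pi_\gamma$ be the weight of $M_\gamma$ times the prior law of $\beta_\gamma$. With $Z_\gamma=K_\gamma^Ty/\sqrt n$, the posterior probability of $M_\gamma$ is proportional to
$$B_\gamma=\int\exp\big\{\sqrt n\,Z_\gamma^T\beta-n\|\beta\|^2/2\big\}\,\Pi_\gamma(d\beta).\tag{11}$$
Note that $B_\emptyset$ is a positive constant.

**5.1. Mutually orthogonal models.** Define
$$\kappa_*=\sqrt{e/(e-1)},\qquad\phi(s)=s-\log(1+s).$$
The constant $\kappa_*$ solves $\log(1-\kappa_*^{-2})=-1$. By (9), which does not use the lattice condition, $C_p$ with known $\sigma$ is loss efficient in the setting of the next theorem.

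**THEOREM 4 (The exact cost of a fixed prior).** *Let $\mathcal M$ consist of infinitely many pairwise disjoint sets, and consider designs with $K^TK=nI$.*

1. *The mixture of $g$-priors with $g/n\sim F$ and $p(M_\gamma)\propto\exp\{-|\gamma|\phi(1/\kappa_*)/2\}$ has ratio at most $\kappa_*$.*
2. *Let $\sigma$ be known. For every fixed prior and every $\kappa<\kappa_*$, there are sample sizes $n\to\infty$, designs and means, satisfying A2 and A3, along which $\mathbb P(R(\gamma)\le\kappa r_n\mid y)\xrightarrow{p}0$. With probability tending to one, the posterior mode also has risk above $\kappa r_n$.*

PROOF OF PART 1. Write $\kappa=\kappa_*$, and let $\gamma^*$ minimize $R$. Given $\sigma$, let $B_\gamma$ be the Bayes factor against $M_\emptyset$ times $\exp\{-|\gamma|\phi(1/\kappa)/2\}$, so that $B_\emptyset=1$.

For $\gamma\ne\emptyset$, the maximum of (5) over $v\ge1$ is $|\gamma|\,\phi((T_\gamma/|\gamma|-1)_+)$. The function $t\mapsto\phi((t-1)_+)-\phi(1/\kappa)$ is convex on $[0,\infty)$, has slope less than 1, and vanishes at $1+1/\kappa$. We bound it by its chord to the left of that point, and by a line of slope 1 to the right. With $\eta=\phi(1/\kappa)/(1+1/\kappa)\in(0,1)$, this gives
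$$2\log B_\gamma\le\max(H_\gamma,\eta H_\gamma),\qquad H_\gamma=T_\gamma-(1+1/\kappa)|\gamma|.$$

For $\gamma^*$, use (2) at $v=\kappa/(\kappa-1)$. Up to a negligible term,
$$2\log B_{\gamma^*}\ge\frac{T_{\gamma^*}}\kappa+|\gamma^*|\{\log(1-1/\kappa)-\phi(1/\kappa)\}=\frac{T_{\gamma^*}-|\gamma^*|}\kappa-|\gamma^*|=:H^*.$$
The normalizing constant is at least $\max(1,B_{\gamma^*})$. So, whenever $H^*\ge H_\gamma$, we have $2\log\mathbb P(M_\gamma\mid y,\sigma)\le-\eta(H^*-H_\gamma)$ up to a negligible term.

Let $\gamma\ne\gamma^*$, so that $V=\mathcal S_\gamma$ and $W=\mathcal S_{\gamma^*}$. Put $a=\|P_\gamma\mu\|^2$ and $a^*=\|P_{\gamma^*}\mu\|^2$. By Lemma 1, up to a negligible term,
$$\kappa(H^*-H_\gamma)=a^*+|\gamma|-\kappa(a+|\gamma^*|)\ge R(\gamma)-\kappa r_n.$$
The inequality uses $a+a^*\le\|\mu\|^2$. This proves (3). □

The idea of the lower bound is that a large model receives either too much prior mass or too little. Too much makes it beat the null model too early, and too little makes it lose to a small rival for too long.

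PROOF OF PART 2. We may assume $\kappa>1$. Fix a model $\gamma_1\ne\emptyset$.

Suppose first that 0 is not in the support of $\Pi_{\gamma_1}$. Let $\mu$ have one component in $\mathcal S_{\gamma_1}$ and one orthogonal to all covariates, each of squared norm $\sqrt n$. Every model other than $\gamma_1$ has risk at least $(2-o(1))r_n$. Since $\|Z_{\gamma_1}\|=o_P(\sqrt n)$, (11) gives $B_{\gamma_1}\xrightarrow{p}0$, and the claim follows.

Otherwise the support contains points $\beta^{(i)}\ne0$ that tend to 0. Set
$$s=\frac1{\kappa_*-1},\qquad a=\phi(s)-\phi(1/\kappa_*)>0.$$
The equation defining $\kappa_*$ gives $1+a=s/\kappa_*$. Choose $s_1,s_2,t$ with
$$1/\kappa_*<s_1<s_2<1/\kappa,\qquad\phi(1/\kappa_*)<t<\phi(s_1).$$

For each $i$, choose a model $E\ne\gamma_1$ whose size $d$ is so large that
$$d\ge\|\beta^{(i)}\|^{-2},\qquad\Pi_{\gamma_1}\big\{\|\beta-\beta^{(i)}\|\le\|\beta^{(i)}\|/i\big\}\ge1/d.\tag{12}$$
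Let $n=\lfloor ad/\|\beta^{(i)}\|^2\rfloor$. Then $d=o(n)$ and $n=O(d^2)$. We use any orthonormal designs in which $\gamma_1$ and $E$ are available. In both cases below, $\|\mu\|^2$ and the oracle risk are of order $d$, so A2 and A3 hold.

Let $\mathcal A=\{\beta\in\mathbb R^d:d/C_0\le n\|\beta\|^2\le C_0d\}$. We take the constant $C_0$ so large that, when $\|Z_E\|^2\le(2+s)d$, the integrand in (11) is at most $e^{ad/4}$ outside $\mathcal A$.

Write $q_v$ for the $\mathcal N(0,vI_d)$ density. For $u>0$,
$$2\log\frac{q_{1+u}(Z)}{q_1(Z)}=\frac u{1+u}\|Z\|^2-d\log(1+u),\tag{13}$$
which equals $d\phi(u)$ when $\|Z\|^2=(1+u)d$. One of the following two cases holds for infinitely many $i$.

*Case A: $\Pi_E(\mathcal A)\ge e^{-td/2}$.* The set $\mathcal A$ is covered by a bounded number of shells $\{s_1d\le n'\|\beta\|^2\le s_2d\}$, with integers $n'$ of the same order as $n$. One shell $\mathcal A'$ has $\Pi_E(\mathcal A')\ge ce^{-td/2}$. We work at its sample size $n'$.

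Draw $\beta$ from $\Pi_E(\cdot\mid\mathcal A')$ and set $\mu=K_E\beta$. If $f$ is the resulting marginal density of $Z_E$, then $B_E\ge\Pi_E(\mathcal A')f(Z_E)/q_1(Z_E)$. By (4), $f(Z_E)\ge q_{1+s_1}(Z_E)/d$ with probability at least $1-1/d$. Also $\|Z_E\|^2\ge(1+s_1)d-o_P(d)$. By (13),
$$2\log B_E\ge\{\phi(s_1)-t-o_P(1)\}d.$$
By averaging, there are nonrandom $\beta\in\mathcal A'$ for which $B_E\xrightarrow{p}\infty$.

All other models are orthogonal to $\mu$, so the sum of their $B_\gamma$ has expectation at most 1. The posterior probability of $E$ therefore tends to one. However, $R(E)=d$, while $R(\emptyset)\le s_2d<d/\kappa$.

*Case B: $\Pi_E(\mathcal A)<e^{-td/2}$.* We work at sample size $n$. Set $\mu=K_{\gamma_1}\beta^{(i)}+K_E\beta$, where $\sqrt n\beta\sim\mathcal N(0,sI_d)$. Restricting (11) to the ball in (12) gives
$$2\log B_{\gamma_1}\ge\{a-o_P(1)\}d.$$

Let $B_E'$ be the part of $B_E$ that comes from $\mathcal A$. As a function of $Z_E$, $q_1B_E'$ has integral $\Pi_E(\mathcal A)$. The vector $Z_E$ has density $q_{1+s}$. By (4) and (13),
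$$2\log B_E'\le\{\phi(s)-t+o_P(1)\}d.$$
We have $\phi(s)-t<a$, and the rest of $B_E$ is at most $e^{ad/4}$ with probability tending to one. Hence $B_E/B_{\gamma_1}\xrightarrow{p}0$. By averaging, this holds for some nonrandom $\beta$ with $n\|\beta\|^2=(s+o(1))d$.

For these means, $R(E)=(1+a+o(1))d$. Every other model has risk at least $(s-o(1))d=(\kappa_*-o(1))R(E)$. Thus $E$ is the only model with risk at most $\kappa r_n$, and its posterior odds against $\gamma_1$ tend to zero. □

**5.2. Nearly parametric means.** Yang (2005) showed that consistency has a cost near small models. Van der Pas and Grünwald (2018) found a cost of order $\log\log n$ for the switch criterion with two models. An argument of a familiar kind shows that the threshold in A3 is exact for fixed priors.

**PROPOSITION 2.** *Let $\sigma$ be known, let $K^TK=nI$, and let $\mathcal M\ne\{\emptyset\}$. For every fixed prior and every $\kappa\ge1$, there are sample sizes $n\to\infty$ and means with $r_n\asymp\log\log n$ along which $\mathbb P(R(\gamma)\le\kappa r_n\mid y)\xrightarrow{p}0$.*

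PROOF. Fix an available non-null model and a covariate $j$ in it. Take $n=2^{i^2}$ and $a^2=(\log i)/4$. Let $\mu$ be $aK_j/\sqrt n$ plus a vector of squared norm $a^2/(2\kappa)$ orthogonal to all covariates. Then $r_n=a^2/(2\kappa)+O(1)$, and models without $j$ have risk at least $a^2$.

It is enough to show that $\sum_{\gamma\ni j}B_\gamma\xrightarrow{p}0$ along a subsequence. Given $Z_j$, this sum has expectation at most
$$\int\exp\{\sqrt nZ_jx-nx^2/2\}\,Q(dx),$$
where $Q$ is the fixed, atomless measure induced on $\beta_j$ by $\sum_{\gamma\ni j}\Pi_\gamma$.

With probability tending to one, $|Z_j|\le2a$. The region $\sqrt n|x|\le1/a$ then contributes $o(1)$, and so does the region $\sqrt n|x|\ge5a$. On the remaining region the integrand is at most $e^{2a^2}=\sqrt i$. These remaining regions are disjoint for large $i$, so their $Q$-mass is at most $1/i$ infinitely often. □

## 6. General model spaces.

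We now drop all structure on the design, and all structure on $\mathcal M$ except A1. Put $\omega=1-1/e$.

To define the prior under $M_\gamma$, draw $J$, $G_i$ and $\xi_i$ as in Section 4, and then set $G_0=\emptyset$ and $G_J=\gamma$. Starting from $\theta_0=0$, and with independent $\zeta_i\sim\mathcal N(0,I_N)$, let
$$\theta_i=P_{G_i}\big\{\theta_{i-1}+\sigma\sqrt{n\xi_i}\,(I-P_{G_{i-1}})\zeta_i\big\}.$$
Here $P_G$ projects onto the available covariates in $G$. Each step adds noise orthogonal to the current model and then projects onto the next one. The prior is
$$K_\gamma\beta_\gamma=\theta_J,\qquad p(M_\gamma)\propto\nu(\gamma)e^{-\omega|\gamma|/2}.\tag{14}$$
It is a mixture of nondegenerate centered normal distributions, and it is fixed.

**THEOREM 5.** *For arbitrary designs, the prior (14) has ratio at most $e/(e-1)$.*

PROOF. Let $\gamma^*$ minimize $R$. Fix $\gamma$, and put $k=\dim W\le|\gamma^*|$. Let $f_\gamma(y)$ be the marginal density under $M_\gamma$, integrated over $\sigma\in\mathcal I$ only.

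Let $\Lambda$ be the product of two measures: the prior of $\sigma$ restricted to $\mathcal I$, and $F$ restricted to $\{e\le1+n\xi\le e+1/(1+|\gamma^*|)\}$. Given $(\sigma,\xi)$, draw $\theta$ from the prior under $M_\gamma$ and set $\theta^+=\theta+\sigma\sqrt{n\xi}\,P_W\zeta$. Let $f^+$ and $f^-$ be the marginal densities of $y$ when its mean is $\theta^+$ and $P_{\gamma^*}\theta^+$, respectively, each integrated against $\Lambda$. We pass from $f_\gamma$ to $f^+$, then to $f^-$, and then to $f_{\gamma^*}$.

First, replacing $\theta$ by $\theta^+$ only multiplies the variance of $P_Wy$ by $1+n\xi$. By (2) and Lemma 1, up to a negligible term,
$$2\log(f^+/f_\gamma)\ge\omega(\|P_W\mu\|^2+k)-k.\tag{15}$$

Second, $\theta^+-P_{\gamma^*}\theta^+$ lies in $V$. Hence $f^+$ and $f^-$ have the same marginal $h$ for $(I-P_V)y$, and $f^+/h$ is a conditional density for $P_Vy$. Under the true law, $P_Vy$ is independent of $(I-P_V)y$. Call its true density $p_V$. By (4), applied conditionally, and a union bound,
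$$f^+\le h\,p_V\,\frac{\log n}{\nu(\gamma)}\quad\text{for all }\gamma,$$
except with probability at most $1/\log n$.

Under $f^-$, given $(\sigma,\xi)$, the vector $P_Vy$ is independent of the rest, with the $\mathcal N(0,\sigma^2I)$ density $q_{\sigma^2}$ on $V$. So $f^-\ge h\min_{\sigma\in\mathcal I}q_{\sigma^2}$. Furthermore,
$$2\log(q_{\sigma^2}/p_V)=\|P_Vz\|^2-\|P_Vy\|^2/\sigma^2-(\dim V)\log\sigma^2.$$
Lemma 1 now gives, up to a negligible term,
$$2\log(f^-/f^+)\ge-\|P_V\mu\|^2.\tag{16}$$

Third, $P_{\gamma^*}(I-P_\gamma)=P_{\gamma^*}P_W$. Restricting the prior under $M_{\gamma^*}$ to $J\ge2$ and $G_{J-1}=\gamma$ therefore gives $f_{\gamma^*}\ge\frac12\nu(\gamma)f^-$.

Let $b_0=b(\gamma)-\|P_W\mu\|^2=b(\gamma^*)-\|P_V\mu\|^2\ge0$. We combine the three steps with the model probabilities. Up to a negligible term,
$$\begin{aligned}2\log\frac{p(M_{\gamma^*})f_{\gamma^*}}{p(M_\gamma)f_\gamma}&\ge\omega b(\gamma)-b(\gamma^*)+(1-\omega)(b_0-k)+\omega(|\gamma|-|\gamma^*|)\\&\ge\omega R(\gamma)-r_n.\end{aligned}$$
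If $R(\gamma)>(1/\omega+\delta)r_n$, the right side is at least a positive constant times $R(\gamma)$. This proves (3). □

## 7. Discussion.

Whether Bayes factors with a fixed prior can follow the predictive oracle depends on the model space. On a lattice they can, and consistency is retained. Among mutually orthogonal models they cannot, so part of the catch-up phenomenon is unavoidable. Under A1, the unavoidable part costs at most a factor of $e/(e-1)$. The factor $\log n$ in Proposition 1 is a property of the usual priors.

The results also connect the two phenomena of Fontana and Sansó (2023). Shrinkage deficiency makes the cost of a weak covariate depend on the strong covariates already in the model. Once each covariate has its own shrinkage, a geometric model space prior sets that cost to any constant $\lambda>1$, and thereby sets the rate of superinduction.

Several questions remain open.

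- The worst-case ratio over all model spaces satisfying A1 lies between $\sqrt{e/(e-1)}$ and $e/(e-1)$. We have not determined it.
- The lower bounds assume a known variance and use means that vary with $n$.
- Consistency is proved only for the prior (6).
- Assumption A1 excludes the family of all subsets, for which selection carries an additional multiplicity cost.
- We have not studied the computation of these posteriors, or their behavior at moderate sample sizes.

## APPENDIX

As before, $\sigma_0=1$.

**LEMMA 1.** *Fix $0<\varepsilon<1/2$ and a nonrandom $\gamma^*\in\mathcal M_n$. Uniformly over $\gamma\in\mathcal M_n$, $\sigma\in\mathcal I$ and $U\in\{V,W\}$,*
$$\Big|\frac{\|P_Uy\|^2}{\sigma^2}-\|P_U\mu\|^2-\dim U\Big|+\big|\|P_Uz\|^2-\dim U\big|\le C\varepsilon\{R(\gamma)+R(\gamma^*)\}+O_P(1),$$
*where $C$ is an absolute constant. Also, uniformly in $\gamma$,*
$$|L(\gamma)-R(\gamma)|\le C\varepsilon|\gamma|+O_P(1),\qquad RSS_\gamma\ge\|z\|^2-2|\gamma|-O_P(1).$$

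PROOF. Let $U$ be a fixed subspace of dimension $k$. The normal tail bound and Lemma 1 of Laurent and Massart (2000) show that, with probability at least $1-4e^{-t}$,
$$|\mu^TP_Uz|\le\|P_U\mu\|\sqrt{2t},\qquad\big|\|P_Uz\|^2-k\big|\le2\sqrt{kt}+2t.$$
Both right sides are at most $\varepsilon(\|P_U\mu\|^2+k)+2t/\varepsilon$. Take $t=\varepsilon^2|\gamma|+x$. By A1, the failure probabilities sum over $\gamma$ to at most $C_\varepsilon e^{-x}$.

For $U\in\{V,W\}$ we have $\|P_U\mu\|^2+\dim U\le R(\gamma)+R(\gamma^*)$. Since $|\sigma^{-2}-1|\le C\varepsilon$, the first claim follows. The chi-squared bound with $U=\mathcal S_\gamma$ gives the second, because $L(\gamma)=b(\gamma)+\|P_\gamma z\|^2$. For the third, take $U=\mathcal S_\gamma+\mathrm{span}(\mu)$ and note that $RSS_\gamma\ge\|z\|^2-\|P_Uz\|^2$. □

**LEMMA 2.** *Assume A2, and let $\pi(\sigma)\propto1/\sigma$. For the priors (6) and (14), and for the prior in Theorem 4, there is a $c>0$, depending on $\varepsilon$, such that $\mathbb P(\sigma\notin\mathcal I\mid y)\le e^{-cn}$ with probability tending to one.*

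PROOF. Each prior has model weights $w(\gamma)$ with $\nu(\gamma)\rho^{|\gamma|}\le w(\gamma)\le\rho^{|\gamma|}$ for some $\rho<1$. Within each model, it is at least one half of the mixture of $g$-priors with $g/n\sim F$. Let $f(y)$ be the marginal density computed with these weights.

We first bound $f(y)$ from below. Let $\gamma^*$ minimize $R$, so that $|\gamma^*|=o(n)$ and $RSS_{\gamma^*}\le N+o_P(n)$. Choose $g_n\to\infty$ with $g_n\le n$ and $|\gamma^*|\log g_n=o(n)$. Restrict to $M_{\gamma^*}$, $g_n\le g\le2g_n$ and $1\le\sigma\le1+1/n$. This set has prior mass at least $e^{-o(n)}$. On it, the density of $y$ is
$$(2\pi\sigma^2)^{-N/2}(1+g)^{-|\gamma^*|/2}\exp\Big\{-\frac{RSS_{\gamma^*}+\|P_{\gamma^*}y\|^2/(1+g)}{2\sigma^2}\Big\}.$$
Since $\|y\|^2=O_P(n)$, we obtain
$$f(y)\ge(2\pi e)^{-N/2}e^{-o_P(n)}.\tag{17}$$
The true density at $y$ equals $(2\pi e)^{-N/2}e^{o_P(n)}$.

Fix a small $\eta>0$, and let $f'$ be the contribution to $f$ of the models with $|\gamma|>\eta N$. Under each model, the law of $y/\sigma$ does not depend on $\sigma$. Therefore
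$$\int_{1\le\|y\|\le n}f'(y)\,dy=(\log n)\sum_{|\gamma|>\eta N}w(\gamma)\le e^{-c_1n}$$
for large $n$. The data lie in this shell with probability tending to one. By (4) and (17), $f'(y)/f(y)\le e^{-c_1n/2}$ with probability tending to one.

For the remaining models, Lemma 1 gives $RSS_\gamma\ge(1-3\eta)N$ with probability tending to one. Their contribution from $\sigma\notin\mathcal I$ is then at most
$$C(2\pi)^{-N/2}\int_{\sigma\notin\mathcal I}\exp\Big\{-\frac N2\Big(\log\sigma^2+\frac{1-3\eta}{\sigma^2}\Big)\Big\}\frac{d\sigma}\sigma.$$
The function $\log\sigma^2+\sigma^{-2}$ has its unique minimum, equal to 1, at $\sigma=1$. So for small $\eta$ the last display is at most $(2\pi e)^{-N/2}e^{-c_2n}$. Comparing with (17) completes the proof. □
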